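\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\eps}{\varepsilon}
\newcommand{\users}{\mathcal{U}}
\newcommand{\experts}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\Val}{\mathrm{Val}}
\newcommand{\switch}{\mathrm{SWITCH}}
\newcommand{\gate}{\mathrm{GATE}}

\title{The Minimax Regret of Collaborative Prediction\\ with Expert Advice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Users who pool their observations can find a good expert much sooner than users who learn alone,
but some members of the pool may lie.
Christiano (2016) gave an algorithm that protects every set of honest users.
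If each user makes $k$ decisions and a fraction $\eps\le 1/2$ of the users are dishonest,
his bound charges the average honest user about $\sqrt{\eps k}$ for this protection.

We show that the true price is $\Theta(\eps\sqrt{k\log(1/\eps)})$,
and we find its leading constant when $\eps$ is small and there are many experts.
More generally, we determine the minimax regret up to a universal constant
for any numbers of experts and dishonest users and any division of the rounds among the honest users,
provided that each of them plays at least logarithmically many rounds.
Our main algorithm is efficient and needs no tuning.
Its regret bound is second-order, and involves the dishonest users only through their number.
\end{abstract}

\section{Introduction}

A service that learns from $N$ users can spread the cost of learning among all of them.
It also gives each of them some influence over the advice that the others receive.
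Anyone operating such a service would like to know how much harm one dishonest user can do,
and how many dishonest users can be admitted before the gains from pooling start to shrink.

Christiano \cite{christiano} formulated this problem for prediction with the advice of $M$ experts,
and gave an efficient algorithm that has low regret for every subset of the users at once.
When all users are equally active, his bound matches the rate of perfect pooling
as long as $O(\log M)$ users are dishonest.
Applying the best known bounds for specialists, with one specialist for every pair of an expert and a subset,
does not improve on this.

We show that the rate of perfect pooling survives about $\sqrt{N\log M/\log N}$ dishonest users,
and we determine how the regret grows from there.
We keep Christiano's architecture, in which each expert learns which users to advise.
What changes is how it learns this.
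We cut each user's history into pieces and give each piece a default, to advise or to abstain,
which costs almost nothing when it is right.
The default depends on the user's \emph{rank}:
the first few users to reach any level of activity are distrusted, and later arrivals are trusted more and more.
Two lower bound constructions show that the resulting bound has the right shape.

\subsection{The model and our results}\label{sec:model}

The model is that of \cite{christiano}.
There is a set $\users$ of $N$ users and a set $\experts$ of $M\ge2$ experts.
In round $t$ a user $u_t$ arrives and follows an expert drawn from a distribution $p_t$.
The user then posts a loss vector $\ell_t\in[-1,1]^{\experts}$, which everyone sees.
Honest users post their true losses, and the others post anything they like
(a missing or invalid post is read as $0$).
The distribution $p_t$ may depend on $u_t$ and on all earlier posts.
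We make no statistical assumptions.

Write $\ell_t(p)=\sum_x p(x)\ell_t(x)$ and $r_t(x)=\ell_t(p_t)-\ell_t(x)$.
For a time $T$, an expert $x$ and a nonempty set $H\subseteq\users$, let
\[
R_H(x)=\sum_{t\le T:\,u_t\in H}r_t(x),\qquad
V_u=\sum_{t\le T:\,u_t=u}r_t(x)^2,\qquad
V_H=\sum_{u\in H}V_u .
\]
Let $T_u$ and $T_H$ be the corresponding numbers of rounds, so that $V_u\le4T_u$.
We call the members of $H$ honest and the others dishonest, and we put
\[
n=|H|,\qquad d=N-n,\qquad s=\min\{n,d\}.
\]
Logarithms are natural, $s\log(eN/s)$ means $0$ when $s=0$, and all implied constants are universal.

In this notation the main theorem of \cite{christiano} (Theorem~3 there) reads
\begin{equation}\label{eq:old}
R_H(x)\le O\left(\sqrt{V_H\log M}+\sqrt{V_H\,n\log\frac Nn}
+\sqrt{V_{\users\setminus H}\,d\log\frac Nd}+\sqrt{T\log\log T}\right).
\end{equation}
Our full statements are Theorem~\ref{thm:main} in Section~\ref{sec:together}
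and Theorem~\ref{thm:minimax} in Section~\ref{sec:minimax}.
For equally active users they give the following.

\begin{corollary}\label{cor:simple}
Suppose that every user in $H$ plays at most $k$ rounds, where $k\ge\log N$ is a positive integer.
Then Algorithm~\ref{alg:full}, which knows only $\users$ and $\experts$, satisfies
\[
R_H(x)\le O\left(\sqrt{nk\,\bigl(\log M+\log\log(3Nk)\bigr)}+s\sqrt{k\log\frac{eN}{s}}\right).
\]
If also $\log M\le nk$ and $d\le Mn$, then every algorithm has worst-case regret
$\Omega\bigl(\sqrt{nk\log M}+s\sqrt{k\log(eN/s)}\bigr)$.
\end{corollary}

To compare the bounds, let all users play $k$ rounds and let $\eps=d/N\le1/2$.
Perfect pooling costs $\sqrt{k\log M/N}$ per user.
Ignoring iterated logarithms, the additional regret per honest user has the following order.
\begin{center}
\begin{tabular}{ll}
One specialist per expert and subset \cite{specialists,squint} & $\sqrt{k\eps\log(1/\eps)}$\\[2pt]
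Christiano's bound \eqref{eq:old} & $\sqrt{k\eps}$\\[2pt]
This paper, upper and lower bound & $\eps\sqrt{k\log(1/\eps)}$
\end{tabular}
\end{center}
Theorem~\ref{thm:sharp} supplies the constant.
When $\eps$ is small, $M$ and $k$ are large, and the additional regret dominates,
each dishonest user costs the honest users $(1+o(1))\sqrt{8k\log(1/\eps)}$ in total.

When activity is unequal, the price of robustness takes the following form. Let
\[
\psi_d(m)=\min\{m,d\}\sqrt{1+\left|\log\frac md\right|},
\]
with $\psi_d(m)=0$ if $m=0$ or $d=0$. This is a nondecreasing function of $m$.
For a list $v=(v_u)_{u\in H}$ of nonnegative numbers, let
\[
n_v(\sigma)=\bigl|\{u\in H: v_u>\sigma^2\}\bigr|,\qquad
\Gamma_d(v)=\int_0^\infty\psi_d\bigl(n_v(\sigma)\bigr)\,\mathrm d\sigma .
\]
With $\bV=(V_u)_{u\in H}$ and $\Lambda=\log M+\log\log(3N+V_H)$, Theorem~\ref{thm:main} states that
\begin{equation}\label{eq:new}
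R_H(x)\le O\left(\sqrt{V_H\Lambda}+\Gamma_d(\bV)+\Lambda+s\log\frac{eN}s\right).
\end{equation}
We always have $\Gamma_d(\bV)\le2\sqrt{V_H\,n\log(N/n)}$ (Lemma~\ref{lem:gamma}).
So \eqref{eq:new} sharpens the second term of \eqref{eq:old}, deletes the third,
and replaces the fourth by $\sqrt{V_H\log\log(3N+V_H)}$.
In particular, dishonest users cannot inflate the bound by posting more often.

The last two terms of \eqref{eq:new} do not appear in \eqref{eq:old}.
They are the additive terms that second-order bounds acquire because learning rates are capped,
as in \cite[Theorem~3]{squint}.
The first two terms absorb them once $V_H\ge\Lambda$ and every honest $V_u$ is at least $\log N$.

Theorem~\ref{thm:minimax} shows that, for $M\ge d$, the minimax regret for honest round counts $\bT=(T_u)_{u\in H}$ is
$\Theta(\sqrt{T_H\log M}+\Gamma_d(\bT))$, assuming only that every $T_u\ge\log N$ and that $T_H\ge\log M$.
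It also gives the answer for $M<d$.

\subsection{Related work}

\textbf{Specialists.}
A guarantee for a subset of the rounds is usually obtained from an expert who abstains outside that subset
\cite{specialists}.
This method has been used for sets of tasks \cite{sleep} and for groups of individuals \cite{groups}.
Combined with the second-order bounds of \cite{excess,squint}, it gives regret of roughly
$\sqrt{V_H(\log M+\log\binom Nn)}$ in our model.
Recent variants \cite{normalhedge,luo} change the notion of variance,
but still multiply it by the complexity of the comparator.
Since $n\log(N/n)\le\log\binom Nn$, our term $\Gamma_d(\bV)$ is at most twice this bound,
and it can be smaller by a power of $N$.
Our Lemma~\ref{lem:outer} is not new.
It is the weight update of \cite{excess,squint} together with two ideas of Christiano \cite{christiano}:
experts learn whom to advise, and they pay a quadratic penalty for doing so.

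\textbf{Unequal regret guarantees.}
Even-Dar, Kearns, Mansour and Wortman \cite{average} showed that a learner can have constant regret against
one favored comparator while staying competitive with the rest, and Koolen \cite{pareto} studied the exact trade-off.
Our Lemma~\ref{lem:switch} is the $(\mathcal A,\mathcal B)$-Prod algorithm of Sani, Neu and Lazaric \cite{abprod}.
Our contribution is the choice of the favored comparators and of the strength with which they are favored.

\textbf{Untrusted sources of stochastic data.}
When honest data are independent draws from a common distribution,
error nearly linear in $\eps$ is known for distribution learning \cite{batches},
distributed optimization \cite{yin} and linear bandits \cite{mitra}.
Those arguments use concentration of the honest data, which is not available here.
Chen et al.\ \cite{clique} handle batches of unequal sizes by clipping the largest ones,
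and our use of ranks can be seen as an online relative of that idea.
Our lower bounds build on the standard device of explaining one observed distribution
by several different contaminations, as in \cite{cgr}.

\textbf{Outlying rounds.}
Van Erven, Sachs, Koolen and Kot{\l}owski \cite{outliers} measure regret after a few rounds have been deleted.
They obtain an overhead that is linear in the number of deletions, and observe that specialists do not.
This corresponds to one round per user.
Treating the $dk$ dishonest rounds as outliers would cost order $dk$, in place of $d\sqrt{k\log(N/d)}$.

\section{Our algorithm}

\subsection{Background: specialists and switches}

We use the following consequence of the Taylor series of the logarithm:
\begin{equation}\label{eq:log}
\log(1+y)\ge y-\left(\tfrac12+|y|\right)y^2\ge y-y^2\qquad\text{for }|y|\le\tfrac12 .
\end{equation}

A \emph{gate} is an online procedure that sees $u_t$, outputs $z_t\in[0,1]$, and then receives a gain $g_t\in[-1,1]$.
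Its regret against $H$ is
\[
G_H=\sum_{t\le T}\bigl(\one[u_t\in H]-z_t\bigr)g_t .
\]
A \emph{specialist} $\theta$ consists of an expert $x_\theta$, a rate $\eta_\theta\in(0,1/4]$,
a prior weight $\pi_\theta>0$, and a gate with outputs $z^\theta_t$.
The prior weights sum to $1$, and in each round only finitely many outputs are nonzero.
Starting from $w_1^\theta=\pi_\theta$, we combine the specialists by the rules
\begin{align}
p_t(x)&\propto\sum_{\theta:\,x_\theta=x}w_t^\theta\,\eta_\theta\,z_t^\theta,\label{eq:play}\\
w_{t+1}^\theta&=w_t^\theta\bigl(1+\eta_\theta z_t^\theta r_t(x_\theta)\bigr),\qquad
g_t^\theta=\tfrac13\bigl(r_t(x_\theta)-\eta_\theta\,r_t(x_\theta)^2\bigr).\label{eq:update}
\end{align}
If all outputs vanish then $p_t$ is uniform. Since $|r_t|\le2$,
\begin{equation}\label{eq:gsize}
|g_t^\theta|\le\tfrac13(1+2\eta_\theta)\,|r_t(x_\theta)|\le\tfrac12|r_t(x_\theta)|\le1 .
\end{equation}

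The first lemma reduces our problem to the design of a gate.

\begin{lemma}\label{lem:outer}
For every $H$, and every specialist with expert $x$, rate $\eta$, prior weight $\pi$ and gate regret $G_H$,
\[
R_H(x)\le\frac{\log(1/\pi)}\eta+\eta V_H+3G_H .
\]
\end{lemma}
\begin{proof}
By \eqref{eq:play}, the change in total weight in round $t$ is a multiple of $\sum_y p_t(y)r_t(y)=0$.
The weights stay positive, so none exceeds $1$.
For the given specialist, \eqref{eq:log} and $z_t^2\le z_t$ give
\[
\log\frac1\pi\ge\sum_{t\le T}\log\bigl(1+\eta z_tr_t(x)\bigr)\ge3\eta\sum_{t\le T}z_tg_t .
\]
Finally, $R_H(x)-\eta V_H=3\sum_{t\le T:\,u_t\in H}g_t=3G_H+3\sum_{t\le T}z_tg_t$.
\end{proof}

Our gates are assembled from copies of a procedure $\switch(b,L,\lambda)$,
with a \emph{default} $b\in\{0,1\}$ and parameters $L>0$ and $\lambda\in(0,1/2]$.
It stores a number $a$, initially $e^{-L}$.
It outputs $z=a/(1+a)$ if $b=0$, and $z=1/(1+a)$ if $b=1$.
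On receiving $g$, it multiplies $a$ by $1+\lambda(1-2b)g$.
What matters for us is that its regret against the default has no variance term.

\begin{lemma}[cf.\ \cite{abprod}]\label{lem:switch}
On any finite sequence of gains in $[-1,1]$, $\switch(b,L,\lambda)$ satisfies
\[
\sum_t(b-z_t)g_t\le\frac{e^{-L}}\lambda,\qquad
\sum_t(1-b-z_t)g_t\le\frac{L+1}\lambda+\left(\tfrac12+\lambda\right)\lambda\sum_tg_t^2 .
\]
\end{lemma}
\begin{proof}
Replacing $(z,g)$ by $(1-z,-g)$ exchanges the two defaults, so assume $b=0$.
Each update multiplies $1+a$ by $1+\lambda z_tg_t$. If $a'$ is the final value of $a$, then
\[
\lambda\sum_tz_tg_t\ge\log(1+a')-\log(1+e^{-L})\ge\max\{0,\log a'\}-e^{-L}.
\]
This gives the first bound. The second follows because, by \eqref{eq:log},
$\log a'\ge-L+\lambda\sum_tg_t-(\frac12+\lambda)\lambda^2\sum_tg_t^2$.
\end{proof}

\subsection{Basic algorithm}

Suppose for now that we know $d\ge1$, and know that each honest user plays at most $k$ rounds.
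Put $L=\log(N/d)$.
The basic algorithm has one specialist per expert, with prior weight $1/M$ and a common rate $\eta$.
Each gate runs a separate $\switch(1,L,\lambda)$ for each user.
If a user appears more than $k$ times, the gate outputs $0$ in the extra rounds.

\begin{lemma}\label{lem:basic}
With $\gamma=\frac23(1+2\eta)$, the basic algorithm satisfies
\[
R_H(x)\le\frac{\log M}\eta+4\eta Nk
+3d\left(\frac{L+2}\lambda+\left(\tfrac12+\lambda\right)\lambda\gamma^2k\right).
\]
\end{lemma}
\begin{proof}
By the first bound of Lemma~\ref{lem:switch}, the honest users together contribute at most
$ne^{-L}/\lambda\le d/\lambda$ to $G_H$.
By the second bound and \eqref{eq:gsize}, each dishonest user contributes at most
$(L+1)/\lambda+(\frac12+\lambda)\lambda\gamma^2k$.
Now apply Lemma~\ref{lem:outer}.
\end{proof}

For $d\le N/2$, $k\ge L$ and $Nk\ge\log M$, we can take $\eta$ of order $\sqrt{\log M/(Nk)}$
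and $\lambda$ of order $\sqrt{L/k}$.
The regret is then $O(\sqrt{Nk\log M}+d\sqrt{kL})$.

\subsection{Improving the algorithm: unequal activity}

The basic algorithm trusts everyone by default, which is appropriate when most users are honest.
With unequal activity there is no single majority:
most users who play a hundred rounds may be honest, while most who play a million rounds are not.
We therefore treat each scale of activity separately.
Once more than $2d$ users have reached a scale, an honest majority at that scale is certain,
and we trust later arrivals.
Until then we abstain by default.

The procedure $\gate(B,D)$ has a regret budget $B\ge1$ and an integer $0\le D\le4N$, which is a guess for $2d$.
If $D=0$ it always outputs $1$. Otherwise let
\[
\sigma_0=\sqrt{1+\log\frac{4N}{\min\{B,D\}}},\qquad\sigma_j=2^j\sigma_0 .
\]
The \emph{level} of a user in a given round is the least $j\ge0$ such that
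the sum of $g_t^2$ over that user's earlier rounds is less than $\sigma_j^2$.
The rounds that one user plays at one level form a \emph{cell}.
The cells of each level are given \emph{ranks} $1,2,\ldots$ in the order in which they begin.
The cell of level $j$ and rank $i$ runs a fresh $\switch(b,L,\lambda)$, where
\[
(b,L)=\begin{cases}
\bigl(0,\ 1+2\log\max\{1,\sigma_jD/B\}\bigr)&\text{if }i\le D,\\[2pt]
\bigl(1,\ 1+2\log(i/D)\bigr)&\text{if }i>D,
\end{cases}
\qquad\lambda=\frac{\sqrt L}{4\sigma_j}.
\]
In the first case $L\le1+\log\sigma_j^2+2\sigma_0^2\le3\sigma_j^2$.
In the second case $i\le N$, so $L\le2\sigma_0^2$.
Thus $\lambda\le1/2$, as required.

\begin{lemma}\label{lem:gate}
Suppose that $d\ge1$, and that $\sum_{t\le T:\,u_t=u}g_t^2\le v_u$ for every $u\in H$.
If $2d\le D\le4d$ and $B\ge\Gamma_d(v)+s\log(eN/s)$, then $\gate(B,D)$ has $G_H\le O(B)$.
\end{lemma}
\begin{proof}
Let $n_j$ be the number of honest cells of level $j$. We first show that
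\begin{equation}\label{eq:levels}
\sum_{j\ge0}\sigma_j\psi_d(n_j)\le4B .
\end{equation}
An honest user with a cell of level $j\ge1$ has $v_u\ge(\sigma_j/2)^2$.
So $n_j\le n_v(\sigma)$ for $\sigma\in[\sigma_j/4,\sigma_j/2)$.
These intervals are disjoint, and hence the terms with $j\ge1$ sum to at most $4\Gamma_d(v)$.
Since $\min\{B,D\}\ge s$ and $N\ge2s$, we have $\sigma_0^2\le2\log(eN/s)$.
Also $\psi_d(n_0)\le\psi_d(n)\le s\sqrt{\log(eN/s)}$.
So the term with $j=0$ is at most $\sqrt2\,s\log(eN/s)$, which proves \eqref{eq:levels}.

Now split $G_H$ into the contributions of the cells.
The squared gains in a cell of level $j$ sum to at most $\sigma_j^2+1\le2\sigma_j^2$, and $L\ge1$.
By Lemma~\ref{lem:switch}, a cell of user $u$ contributes at most
\[
4\sigma_je^{-L}\quad\text{if }b=\one[u\in H],\qquad\qquad9\sigma_j\sqrt L\quad\text{otherwise.}
\]

\emph{Dishonest cells of rank at most $D$.}
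These have the right default. Those of level $j$ contribute at most
$4\min\{\sigma_jD,\ B^2/(\sigma_jD)\}$ together.
Summing two geometric series over $j$ gives at most $16B$, however many levels the dishonest users reach.

\emph{Honest cells of rank at most $D$.}
Suppose $n_j\ge1$ and put $m=\min\{n_j,d\}$. Level $j$ has at most $4m$ such cells.
By \eqref{eq:levels}, $\sigma_jm\le4B$, so $\sigma_jD/B\le16d/m$.
Therefore $L\le7(1+|\log(n_j/d)|)$, and these cells contribute $O(\sigma_j\psi_d(n_j))$.

\emph{Cells of rank greater than $D$.}
Level $j$ has at most $n_j+d$ cells. So such cells exist only if $n_j>d$, and their ranks satisfy $i/D\le n_j/d$.
The honest ones have the right default, and contribute at most
\[
4\sigma_j\sum_{i>D}(D/i)^2\le4\sigma_jD\le16\,\sigma_j\psi_d(n_j).
\]
The dishonest ones contribute at most $9d\sigma_j\sqrt{1+2\log(n_j/d)}=O(\sigma_j\psi_d(n_j))$.

Summing the last two cases over $j$ and using \eqref{eq:levels} completes the proof.
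\end{proof}

\subsection{Putting the pieces together}\label{sec:together}

We first record two facts about $\Gamma_d$.

\begin{lemma}\label{lem:gamma}
For every $v$ we have $\Gamma_d(v)\le2\sqrt{n\log(N/n)\sum_{u\in H}v_u}$.
If every $v_u\ge\log N$, then $s\log(eN/s)=O(\Gamma_d(v))$.
\end{lemma}
\begin{proof}
Assume $d\ge1$, and sort $v$ as $v_1\ge\dots\ge v_n$.
Since $n_v(\sigma)\ge i$ exactly when $\sigma<\sqrt{v_i}$, the Cauchy--Schwarz inequality gives
\[
\Gamma_d(v)=\sum_{i=1}^n\sqrt{v_i}\int_{i-1}^i\psi_d'(m)\,\mathrm dm
\le\left(\sum_{i=1}^nv_i\right)^{1/2}\left(\int_0^n\psi_d'(m)^2\,\mathrm dm\right)^{1/2}.
\]
We have $0\le\psi_d'(m)\le\sqrt{1+\log(d/m)}$ for $m<d$, and $0\le\psi_d'(m)\le d/(2m)$ for $m>d$.
So the last integral is at most $n(2+\log(d/n))$ if $n\le d$, and at most $9d/4$ if $n>d$.
In both cases this is at most $4n\log(1+d/n)$, which is the first claim.

For the second, $\max\{n,d\}\le N\le2\max\{n,d\}$ gives
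\begin{equation}\label{eq:psin}
\psi_d(n)=\Theta\left(s\sqrt{\log(eN/s)}\right).
\end{equation}
Now use $\Gamma_d(v)\ge\psi_d(n)\sqrt{\log N}$ and $\log(eN/s)\le3\log N$.
\end{proof}

The gate needs only two numbers, $B$ and $D$, and each only up to a factor of $2$.
Algorithm~\ref{alg:full} tries all of them.
A specialist with budget $B$ can afford to ignore the rounds before time $B$, so no horizon is needed.

\begin{algorithm}[ht]
\caption{Collaborative prediction with ranked gates}\label{alg:full}
$\mathcal D\leftarrow\{0\}\cup\{2^i: i\ge1,\ 2^i\le4N\}$\;
\For{$x\in\experts$, $D\in\mathcal D$, and $B=2^m$ with $m=0,1,2,\ldots$}{
  Define a specialist with expert $x$, prior weight $\pi=\frac1{M|\mathcal D|(m+1)(m+2)}$
  and rate $\eta=\min\bigl\{\frac14,\frac{\log(1/\pi)}B\bigr\}$\;
  Its gate outputs $0$ while $t<B$, and runs a fresh $\gate(B,D)$ from round $B$ on\;
}
\For{$t=1,2,\ldots$}{
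  Pass $u_t$ to the gates with $B\le t$ and collect their outputs\;
  Play the distribution $p_t$ given by \eqref{eq:play}\;
  Read $\ell_t$, and update the weights and gates with $B\le t$ by \eqref{eq:update}\;
}
\end{algorithm}

The algorithm is deterministic, so every honest user can compute $p_t$ from the posts.
Each active gate touches one cell per round,
and so round $t$ takes $O(M\log(2N)\log(2t))$ operations on real numbers.

\begin{theorem}\label{thm:main}
For every sequence of users and losses, and simultaneously for all $T$, $H$ and $x$,
Algorithm~\ref{alg:full} satisfies
\[
R_H(x)\le O\left(\sqrt{V_H\Lambda}+\Gamma_d(\bV)+\Lambda+s\log\frac{eN}s\right),
\]
where $\Lambda=\log M+\log\log(3N+V_H)$.
\end{theorem}
\begin{proof}
Let $B$ be the least power of two that is at least
$1+\sqrt{V_H\Lambda}+\Gamma_d(\bV)+\Lambda+s\log(eN/s)$.
Choose $D\in\mathcal D$ with $2d\le D\le4d$, and consider the specialist $(x,D,B)$.
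By Lemma~\ref{lem:gamma}, $B=O(N+V_H+\log M)$. Hence $\log(1/\pi)=O(\Lambda)$, and
\[
\frac{\log(1/\pi)}\eta=\max\{4\log(1/\pi),B\}=O(B),\qquad
\eta V_H\le O\left(\frac{\Lambda V_H}B\right)=O(B).
\]
The rounds $t<B$ contribute at most $B$ to $G_H$.
If $d=0$, the remaining rounds contribute $0$.
If $d\ge1$, they contribute $O(B)$ by Lemma~\ref{lem:gate}, which applies with $v=\bV$ because of \eqref{eq:gsize}.
Lemma~\ref{lem:outer} now gives $R_H(x)\le O(B)$.
\end{proof}

\section{Matching lower bounds}

Fix $M$, $d$, and a \emph{profile} $\bT=(T_1\ge\dots\ge T_n)$ of positive integers with sum $T_H$. Let $N=n+d$.
An \emph{instance} consists of a fixed finite sequence $(u_t,\ell_t)$, an expert $x$,
and a set $H$ of $n$ users whose round counts are $T_1,\ldots,T_n$ in some order.
The minimax regret $\Val$ is the infimum, over randomized algorithms that know $M$, $d$ and $\bT$,
of the supremum over instances of $\E R_H(x)$.
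In Sections~\ref{sec:lowerbg}--\ref{sec:minimax} we assume that
\begin{equation}\label{eq:assume}
T_n\ge\log N\qquad\text{and}\qquad T_H\ge\log M .
\end{equation}

\subsection{Background: random instances}\label{sec:lowerbg}

We build random instances in three steps.
First we generate some rounds, taking fresh users in a fixed order.
Next we independently draw the comparator $X$, and use it to declare each of these users honest or dishonest.
The declaration must be \emph{feasible}: at most $d$ users are dishonest,
and the honest ones can be given distinct indices $i\le n$ so that the user with index $i$ has played at most $T_i$ rounds.
Last, we complete $H$ with unused users, and append rounds with zero losses until $H$ has profile $\bT$.

The appended rounds contribute no regret.
A lower bound on the expected regret of every algorithm on such an instance is a lower bound on $\Val$.
No dishonest user will play more than $T_1$ rounds,
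so for a constant profile we may pad until all $N$ users are equally active.

\begin{lemma}\label{lem:walk}
Let $S_k$ be a sum of $k$ independent uniform signs.
\begin{enumerate}
\item[(a)] For integers $1\le L\le k$, $\Pr[S_k\ge\sqrt{kL/20}]\ge8^{-L}$.
\item[(b)] For $2\le K\le e^k$, the expected maximum of $K$ independent copies of $S_k$ is $\Omega(\sqrt{k\log K})$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $\E S_m^4\le3m^2$, the Paley--Zygmund inequality and symmetry give $\Pr[S_m\ge\sqrt{m/10}]\ge1/8$.
For (a), apply this to $L$ blocks, each of length at least $k/(2L)$.

For (b), take $L=\max\{1,\lfloor\log_8K\rfloor\}$.
The first copy has mean zero and is nonpositive with probability at least $1/2$.
Independently, some other copy is at least $\sqrt{kL/20}$ with probability at least $1-e^{-1/8}$.
So the maximum exceeds the first copy by $\Omega(\sqrt{kL})$ in expectation.
\end{proof}

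Giving every expert independent uniform signs as losses in all $T_H$ honest rounds yields the classical bound
\begin{equation}\label{eq:classic}
\Val\ge\Omega\bigl(\sqrt{T_H\log M}\bigr).
\end{equation}

\subsection{Hiding an honest user among dishonest ones}

Our first construction spends the dishonest users as decoys for the most active honest users.

\begin{lemma}\label{lem:busy}
If $d\ge1$, then $\Val\ge\Omega\left(\sum_{i=1}^s\sqrt{T_i\,(1+\log\min\{M,d/i\})}\right)$.
\end{lemma}
\begin{proof}
Let $m=\min\{n,\max\{1,\lfloor d/4\rfloor\}\}$.
The summands are nonincreasing and $s/8\le m\le s$, so it suffices to prove the bound for the first $m$ of them.
For $i\le m$, let $K_i$ be the largest power of two not exceeding $\min\{M,1+\sqrt{d/i}\}$. Then $2\le K_i\le N$, and
\[
\log K_i=\Omega(1+\log\min\{M,d/i\}),\qquad\sum_{i\le m}(K_i-1)\le\sum_{i\le m}\sqrt{d/i}\le d .
\]

Number the experts from $0$. For each $i\le m$, take a group of $K_i$ users who play $T_i$ rounds each.
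In each of these rounds, draw an independent uniform sign for every residue modulo $K_i$,
and give each expert the sign of its residue as its loss.
Then let the users of the group claim residues in turn.
Each takes an unclaimed residue with the least total loss in its own rounds.
Draw $X$ uniformly from $\{0,\ldots,K_1-1\}$.
In group $i$, only the user who claimed $X\bmod K_i$ is honest. This is feasible.

Since $K_i$ divides $K_1$, each user of group $i$ is honest with probability $1/K_i$, whatever the signs are.
The algorithm has expected loss $0$ in every round, and hence also in the honest rounds.
The residues available to a user are independent of that user's signs.
Each of the first $K_i/2$ users chooses among more than $K_i/2$ residues,
so by Lemma~\ref{lem:walk}(b) and \eqref{eq:assume} the claimed residue has expected loss $-\Omega(\sqrt{T_i\log K_i})$.
For the other users it has expected loss at most $0$.
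Thus group $i$ contributes expected regret $\Omega(\sqrt{T_i\log K_i})$.
\end{proof}

\subsection{Hiding a dishonest user among honest ones}

Our second construction declares a user dishonest when its losses are unusually bad for $X$.
Selecting users in this way could bias the algorithm's loss on the users who remain.
We cancel the bias by making the unusual outcomes more frequent.

Let $P$ be a distribution over the \emph{outcome} of one user,
meaning a bounded number of loss vectors together with some hidden randomness.
Assume that under $P$ each loss vector has mean zero,
conditional on the earlier ones and on its round taking place.
Let $X$ be uniform on a set $\mathcal Y\subseteq\experts$.
Each outcome determines a nonempty set $A\subseteq\mathcal Y$, and the user is declared honest if $X\in A$. Put
\[
h=\frac{|A|}{|\mathcal Y|},\qquad F=-\frac1{|A|}\sum_{x\in A}\sum_t\ell_t(x),\qquad\kappa=\E_P[1/h],
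\]
where $t$ ranges over the user's rounds. Let $\mu$ have density $1/(\kappa h)$ with respect to $P$.

\begin{lemma}\label{lem:tilt}
Let users play one after another, with independent outcomes drawn from $\mu$, up to a bounded stopping time $J$.
Then every algorithm has $\E R_H(X)=\E[J]\,\E_P[F]/\kappa$.
\end{lemma}
\begin{proof}
Condition on the algorithm's randomness and on the outcomes of the first $i-1$ users.
These determine whether user $i$ plays.
If it does, the algorithm's total loss $W$ in its rounds is a function of its outcome, and $\E_P[W]=0$.
Averaged over $X$, user $i$ contributes $h\,(W+F)$ to the regret.
The expectation of this under $\mu$ is $\E_P[W+F]/\kappa=\E_P[F]/\kappa$. Sum over $i$.
\end{proof}

To attack every scale of the profile with the same $d$ dishonest users, we use an elimination tournament.

\begin{lemma}\label{lem:crowd}
Let $d\ge1$ and $c_m=d\cdot128^{2^m}$ for $m\ge0$. Then
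$\Val\ge\Omega\left(d\sum_{m:\,c_m\le n}\sqrt{2^m\,T_{c_m}}\right)$.
\end{lemma}
\begin{proof}
Assume $c_0\le n$, and let $q$ be the largest index with $c_q\le n$.
Put $k_m=T_{c_m}$ for $m\le q$, $k_{q+1}=0$, and $\Delta_m=k_m-k_{m+1}$.
Let $a_m=\sqrt{2^m\Delta_m/20}$ if $\Delta_m\ge2^m$, let $a_m=0$ otherwise, and let $a=\sum_ma_m$.
Since $\sqrt{k_m}\le\sum_{j\ge m}\sqrt{\Delta_j}$, we have
\[
\sum_{m\le q}\sqrt{2^mk_m}\le4\sum_{m\le q}\sqrt{2^m\Delta_m}.
\]
By \eqref{eq:assume}, $\Delta_q\ge\log N\ge2^q$.
So in the sum on the right, the terms with $\Delta_m<2^m$ add up to at most $2^q\le\sqrt{2^q\Delta_q}$.
The right side is therefore $O(a)$, and it suffices to show that $\Val\ge ad/4$.

\emph{One user.}
Name two of the experts $+1$ and $-1$, and let $\mathcal Y=\{+1,-1\}$.
Under $P$, the user draws a hidden uniform sign $\beta$ and goes through stages $q,q-1,\ldots,0$.
Stage $m$ has $\Delta_m$ rounds. In each round we draw a uniform sign $\xi$,
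give $x\in\mathcal Y$ the loss $-x\xi$, and give all other experts the loss $0$.
With probability at least $8^{-2^m}$, the sum of $\beta\xi$ over stage $m$ is at least $a_m$.
This follows from Lemma~\ref{lem:walk}(a), or from symmetry if $a_m=0$.
Using an extra coin, we let the user \emph{pass} the stage with probability exactly $8^{-2^m}$, and only on this event.
The user leaves after the first stage that it fails.
It is \emph{special} if it passes every stage, which has probability $\rho=\prod_{m\le q}8^{-2^m}$.

Set $A=\{\beta\}$ for a special user, and $A=\mathcal Y$ otherwise.
Then $F\ge a$ for a special user and $F=0$ otherwise, so $\E_P[F]\ge a\rho$. Moreover,
\[
\mu(\text{special})=\frac{2\rho}\kappa,\qquad
\mu(\text{enters stage }m)\le\frac2\kappa\prod_{j=m+1}^q8^{-2^j}\le64^{2^m}\mu(\text{special}).
\]

\emph{Many users.}
Draw users from $\mu$. Let $Z$ count the special users, and let $Y_m$ count the users who enter stage $m$.
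Stop after the first user for which $Z=d$ or some $Y_m=c_m$. Note that $J=Y_q\le c_q\le n$.
Only special users can be dishonest, and a user whose last stage is $m$ has played $k_m$ rounds.
If we index the users in increasing order of their last stage, such a user gets an index at most $Y_m\le c_m$.
So the declaration is feasible.

By Wald's identity, $\E Z=\mu(\text{special})\,\E J$ and $\E Y_m\le64^{2^m}\E Z$.
When we stop, $Z/d+\sum_mY_m/c_m\ge1$. Taking expectations,
\[
1\le\frac{\E Z}d\left(1+\sum_{m\ge0}2^{-2^m}\right)\le\frac{2\,\E Z}d .
\]
By Lemma~\ref{lem:tilt}, the expected regret is at least $\E[J]\,a\rho/\kappa=a\,\E[Z]/2\ge ad/4$.
\end{proof}

\subsection{The minimax regret}\label{sec:minimax}

If there are few experts and many dishonest users, the most active honest users do better to learn alone.
To account for this, define $\Gamma^M_d$ in the same way as $\Gamma_d$, with $\psi_d$ replaced by
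\[
\psi_d^M(m)=\min\bigl\{\psi_d(m),\ m\sqrt{1+\log M}\bigr\}.
\]
The minimum equals the first expression when $m\ge d/M$, and the second when $m<d/M$.
In particular $\Gamma_d^M=\Gamma_d$ whenever $M\ge d$.

\begin{theorem}\label{thm:minimax}
For all $M\ge2$, all $d\ge0$, and every profile satisfying \eqref{eq:assume},
\[
\Val=\Theta\left(\sqrt{T_H\log M}+\Gamma_d^M(\bT)\right).
\]
\end{theorem}
\begin{proof}
We use the standard fact that exponential weights with a decreasing rate
has regret $O(\sqrt{k\log M})$ after any number $k$ of rounds \cite[Theorem~2.3]{cbl}.
With \eqref{eq:classic}, this settles the case $d=0$. Assume $d\ge1$.

\emph{Lower bound.} For every integer $\nu\ge0$,
\[
\psi_d^M(\nu)\le O\left(\sum_{i\le\min\{\nu,d\}}\sqrt{1+\log\min\{M,d/i\}}\ +\ d\sum_{m:\,c_m\le\nu}2^{m/2}\right).
\]
Indeed, for $\nu\le d$ the left side is $\nu$ times the smallest term of the first sum.
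For $d<\nu<c_0$ it is $O(d)$, and for $c_m\le\nu<c_{m+1}$ it is $O(d\,2^{m/2})$.
Substitute $\nu=n_{\bT}(\sigma)$ and integrate over $\sigma$,
recalling that $n_{\bT}(\sigma)\ge i$ exactly when $\sigma<\sqrt{T_i}$.
The two sums become those of Lemmas~\ref{lem:busy} and~\ref{lem:crowd}.
Hence $\Val\ge\Omega(\Gamma_d^M(\bT))$, and \eqref{eq:classic} gives the other term.

\emph{Upper bound.}
Let $\tau$ be the least $\sigma\ge0$ with $n_{\bT}(\sigma)<d/M$, so that $\tau^2\in\{0,T_1,\ldots,T_n\}$.
Each user plays its first $\tau^2$ rounds with a shared algorithm,
and its later rounds with a private copy of exponential weights.
The regret in the private rounds of honest users is at most a constant times
\[
\sum_{i:\,T_i>\tau^2}\sqrt{T_i(1+\log M)}
=\int_0^\infty\psi_d^M\bigl(\min\{n_{\bT}(\sigma),n_{\bT}(\tau)\}\bigr)\,\mathrm d\sigma\le\Gamma_d^M(\bT).
\]
If $\tau=0$ we are done. Otherwise put $v_i=\min\{T_i,\tau^2\}\ge\log N$.
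Since $n_{\bT}(\sigma)\ge d/M$ for $\sigma<\tau$, we have $\Gamma_d(v)\le\Gamma_d^M(\bT)$.
By Lemma~\ref{lem:gamma}, $B=\Gamma_d(v)+s\log(eN/s)$ is $O(\Gamma_d^M(\bT))$.
The shared algorithm has one specialist per expert, with prior weight $1/M$,
rate $\frac14\sqrt{\log M/T_H}$, and gate $\gate(B,2d)$.
Because $|g_t|\le1$, Lemmas~\ref{lem:outer} and~\ref{lem:gate} bound its regret by $O(\sqrt{T_H\log M}+B)$.
\end{proof}

Since $V_u\le4T_u$, we have $\Gamma_d(\bV)\le2\Gamma_d(\bT)$.
So under \eqref{eq:assume}, Algorithm~\ref{alg:full} is within a constant factor of $\Val$, without knowing $d$ or $\bT$,
whenever $M\ge\max\{d,\log(3N+T_H)\}$.
Appendix~\ref{app:adapt} shows that for $M=2$ no single algorithm is within a constant factor of $\Val$ for all $d$.

\begin{proof}[Proof of Corollary~\ref{cor:simple}]
Let $\bT=(k,\ldots,k)$. By \eqref{eq:psin}, $\Gamma_d(\bT)=\sqrt k\,\psi_d(n)=\Theta(s\sqrt{k\log(eN/s)})$.
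In Theorem~\ref{thm:main} we have $\Gamma_d(\bV)\le2\Gamma_d(\bT)$,
and $s\log(eN/s)=O(\Gamma_d(\bT))$ by Lemma~\ref{lem:gamma}.
If $\Lambda\le nk$, then $\Lambda\le\sqrt{nk\Lambda}$ and the upper bound follows.
If $\Lambda>nk$, it follows from $R_H(x)\le2nk$.
The lower bound is Theorem~\ref{thm:minimax}, since $d\le Mn$ implies $\psi_d^M(n)=\psi_d(n)$.
\end{proof}

\subsection{The leading constant}

When the cost of dishonesty dominates, the basic algorithm is asymptotically optimal, including its constant.

\begin{theorem}\label{thm:sharp}
Let $\bT=(k,\ldots,k)$ and $L=\log(N/d)$.
Along any sequence of parameters for which $M$, $L$, $k/L$ and $d^2L/(N\log M)$ all tend to infinity,
\[
\Val=(1+o(1))\,d\sqrt{8kL}.
\]
\end{theorem}
\begin{proof}
For the upper bound, use Lemma~\ref{lem:basic} with $\eta=\sqrt{\log M/(Nk)}$ and $\lambda=\gamma^{-1}\sqrt{2L/k}$.
Both tend to $0$, and $3\gamma\to2$. The bound becomes
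\[
5\sqrt{Nk\log M}+(1+o(1))\,3\gamma d\sqrt{2kL}=(1+o(1))\,d\sqrt{8kL}.
\]

For the lower bound, fix an integer $K\ge2$ and $\delta\in(0,1)$, and let $\mathcal Y$ be a set of $K$ experts.
Under $P$, a user draws a uniform \emph{label} $y\in\mathcal Y$ and $k$ uniform signs $\xi_t$, with sum $S$.
Expert $y$ has losses $\xi_t$, and every other expert has losses $-\xi_t$.
The user is special if $S\ge a$, where $a=(1-\delta)\sqrt{2kL}$; let $\rho$ be the probability of this under $P$.
Set $A=\mathcal Y\setminus\{y\}$ for a special user, and $A=\mathcal Y$ otherwise. Then
\[
F=\left(1-\frac2K\right)S+\frac2K\,S\,\one[\text{special}],\qquad
\E_P[F]\ge\frac{2a\rho}K,\qquad
\mu(\text{special})=\frac{K\rho}{(K-1)\kappa}\ge\rho .
\]
Draw users from $\mu$ until there are $n$ of them, or until $d$ special users share a label. This is feasible.
If $Z$ is the number of special users, Lemma~\ref{lem:tilt} and Wald's identity give
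\[
\Val\ge\frac{2a(K-1)}{K^2}\,\E Z .
\]

Since $L\to\infty$ and $L=o(k)$, the moderate deviation estimate for the binomial tail gives
$\rho=\exp(-(1+o(1))(1-\delta)^2L)$. Hence $n\rho/d\to\infty$.
Also $d\ge d^2L/N\to\infty$.
So with probability $1-o(1)$, a sequence of $n$ independent draws from $\mu$ contains at least $Kd$ special users.
The labels of the special users are independent and uniform.
By the law of large numbers, with probability $1-o(1)$ no label occurs $d$ times among the first
$\lceil(1-\delta)Kd\rceil$ of them.
Thus $\E Z\ge(1-\delta-o(1))Kd$, and
\[
\Val\ge\bigl((1-\delta)^2(1-1/K)-o(1)\bigr)\,d\sqrt{8kL}.
\]
Let $K\to\infty$ and $\delta\to0$.
\end{proof}

\section{Open questions}

Theorem~\ref{thm:minimax} gives the order of the minimax regret. Several finer questions remain.

\begin{itemize}
\item \textbf{Adaptation with few experts.}
For $M=2$ the minimax bounds for different sets $H$ cannot all hold at once.
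Which combinations of bounds are achievable, and how much of the iterated logarithm in $\Lambda$ is needed?
\item \textbf{Occasional users.}
Theorem~\ref{thm:main} allows honest users with fewer than $\log N$ rounds, but Theorem~\ref{thm:minimax} does not.
We expect that the logarithm inside $\psi_d(n_{\bT}(\sigma))$ should then be capped at about $\sigma^2$.
\item \textbf{Exact constants.}
Theorem~\ref{thm:sharp} needs many experts and a vanishing dishonest fraction.
We do not know the constant when either of these is held fixed.
\end{itemize}

\appendix

\section{The cost of not knowing $d$}\label{app:adapt}

Let $M=2$, and let each of $N$ users play $k\ge\log N$ rounds.
By Theorem~\ref{thm:minimax}, the minimax regret is $\Theta(\sqrt{Nk})$ for $H=\users$,
and $\Theta(\sqrt k)$ for a single user.
For a single user, Corollary~\ref{cor:simple} contains the larger term $\sqrt{k\log N}$.
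The next result, a trade-off in the spirit of \cite{average,pareto},
shows that an algorithm which pools well must incur this term.

\begin{proposition}
Let $N$ be sufficiently large.
Suppose that an algorithm has $\E R_{\users}(x)\le N^{3/4}\sqrt k$ for both experts on every such sequence.
Then $\E R_{\{u\}}(x)\ge\frac1{20}\sqrt{k\log N}$ for some such sequence, some user $u$ and some expert $x$.
\end{proposition}
\begin{proof}
Fix the order of the users, name the experts $\pm1$, and let $\ell_t(x)=-x\xi_t$ for independent signs $\xi_t$.
Put $W_u=\sum_{t:\,u_t=u}p_t(-1)$.
Under $P$, let every sign have mean $\delta=1/(2\sqrt k)$.
Then $\E_PR_{\users}(+1)=2\delta\sum_u\E_PW_u$, so some user $u$ has $\E_PW_u\le N^{-1/4}k$.
The event $E=\{W_u\ge k/2\}$ therefore has $P(E)\le2N^{-1/4}$.

Obtain $Q$ from $P$ by changing the mean of this user's signs to $-\delta'$, where $\delta'=\frac1{10}\sqrt{\log N/k}$.
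Bounding the relative entropy of each sign by its $\chi^2$ divergence,
\[
\mathrm{KL}(Q\,\|\,P)\le\frac{k(\delta+\delta')^2}{1-\delta^2}\le\frac43\left(\frac12+\frac{\sqrt{\log N}}{10}\right)^2 .
\]
The data processing inequality gives $Q(E)\log(1/P(E))\le\mathrm{KL}(Q\,\|\,P)+\log2$.
So $Q(E)\le1/2$ for large $N$, and
$\E_QR_{\{u\}}(-1)=2\delta'\,\E_Q[k-W_u]\ge\delta'k/2=\frac1{20}\sqrt{k\log N}$.
\end{proof}

\end{document}
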